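# The price of stationarity in discounted restless bandits with many arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted restless bandit is a stationary problem. Yet the fluid-balance policies of Zhang and Frazier obtain their $O(\sqrt N)$ optimality gap with $N$ arms by using a different Lipschitz decision rule in each of the first $\frac12\log_{1/\gamma}N$ periods, where $\gamma$ is the discount factor. We ask whether this dependence on time can be removed without giving up the Lipschitz property. We show that it cannot, and we determine the trade-off. Among policies that are $L$-Lipschitz and stationary from period $T$ on, the best worst-case gap is $\Theta(\sqrt N+N\gamma^T/L)$, for $L$ ranging from a constant to order $\sqrt N$. An $O(\sqrt N)$ gap is attainable on every problem if and only if $T+\log_{1/\gamma}L\ge\frac12\log_{1/\gamma}N-O(1)$. We also give a problem in which no continuous stationary rule is asymptotically optimal.

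**Keywords:** restless bandit, stationary policy, fluid relaxation, Lipschitz feedback

## 1. Introduction

In a restless bandit, a controller observes $N$ Markov decision processes, called arms, and pulls a fixed fraction of them in every period. We consider the discounted infinite-horizon version with identical arms. Exact solution is impractical for large $N$. Policies are therefore judged by their optimality gap (opt gap), the expected reward they lose relative to an optimal policy.

Zhang and Frazier (2022) showed that an $O(\sqrt N)$ opt gap is always attainable. Their fluid-balance policies track the solution of a linear program for $\frac12\log_{1/\gamma}N$ periods. These policies are also regular, in that changing one arm's state changes only a bounded number of pulls. The authors argue that non-stationarity is what makes the guarantee possible, because the right priority order over states changes with time.

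That argument excludes fixed priority orders, but it does not exclude stationary policies. A stationary policy can compute its priorities from the current numbers of arms in each state, for example by re-solving the linear program. It can even set arms aside and use them to record time. This raises a question: *what does a clock provide that the observed population does not?*

We show that the clock provides regularity, at an exact exchange rate. Say that a policy has *sensitivity* $L$ if its decision rules are $L$-Lipschitz, and *clock length* $T$ if it uses a single rule from period $T$ on. We prove the following.

- Every problem has such a policy with opt gap $O(\sqrt N+N\gamma^T/L)$, computable from finite linear programs (Theorem 1).
- This rate is optimal in the worst case, up to a constant factor (Theorem 2).
- For one rational transition kernel and almost every initial distribution in a two-parameter family, every continuous stationary rule loses $\Omega(N)$ (Theorem 3).
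- Where the term $N\gamma^T/L$ dominates, it cannot be improved by any diverging factor, even for a problem that stays fixed as $N$ grows (Theorem 4).

In particular, the truncation point of Zhang and Frazier is optimal for policies of bounded sensitivity, including its constant $\frac12$, whatever stationary rule follows it. Without a clock, the same guarantee requires sensitivity of order $\sqrt N$, and that order suffices.

The intuition is as follows. An optimal trajectory can return to within $\delta$ of an earlier point and then require a very different action. A stationary rule with sensitivity well below $1/\delta$ must either nearly repeat its earlier action or steer the population off course to tell the two visits apart. We construct a problem in which both options cost order $\delta N$, suitably discounted, and in which such returns recur at arbitrarily small scales.

Section 2 reviews related work. Sections 3 and 4 give the model and standard tools, and Section 5 defines the policy classes. Section 6 proves the upper bound and Section 7 the lower bounds. Section 8 concludes. Supporting proofs are in the Appendix.

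## 2. Literature Review

### 2.1 Restless bandits with many arms

*Time-varying rules.* The index policy of Whittle (1988) is stationary and Lipschitz, but it need not be asymptotically optimal (Weber and Weiss 1990). For finite horizons, Hu and Frazier (2017), Brown and Smith (2020) and Zhang and Frazier (2021) obtain asymptotic optimality with time-varying rules. Gast et al. (2021) show that time-varying Lipschitz rules with an $O(\sqrt N)$ gap always exist in that setting. The closest work to ours is Zhang and Frazier (2022), whose discounted bound $O(\sqrt N+N\gamma^T)$ is the case of bounded $L$ in Theorem 1.

*Re-solving.* Ghosh et al. (2023) and Brown and Zhang (2025) obtain square-root guarantees by re-solving the relaxation, without constraining the regularity of the resulting rule. Our upper bound uses the fluid value function as a potential, as is usual in such analyses. Ghosh et al. (2023) and Yan et al. (2025) exhibit losses of order $\sqrt N$ for policies based on the relaxation, and Proposition 2 below is of the same kind. The new part of our lower bound is the term $N\gamma^T/L$.

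*Continuous stationary rules.* For average reward, Goldsztajn and Avrachenkov (2024) construct asymptotically optimal policies from continuous stationary rules, under unichain and aperiodicity conditions. Lipschitz policy classes are also assumed in mean-field reinforcement learning (Mondal et al. 2022). We know of no earlier result that determines the cost of requiring both stationarity and regularity under discounting.

### 2.2 Related ideas in control and economics

Some nonlinear systems can be stabilized by continuous time-varying feedback but not by continuous stationary feedback (Brockett 1983, Coron 1992). Our result has a similar form, although our fluid problem is linear and our criterion is optimality.

Our construction borrows the idea that heavy discounting can make chaotic dynamics optimal in a convex program. This is due to Boldrin and Montrucchio (1986) and, for linear programs, Nishimura and Yano (1996). Our policy uses interpolation on a simplex grid, as in Lovejoy (1991), and the systematic rounding of Madow (1949).

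## 3. System Model

The $N$ arms share a state space $S$ with $d\ge2$ elements, actions $a\in\{0,1\}$, a transition kernel $P(s,a,s')$ and rewards $r(s,a)\in[-1,1]$. Initial states are drawn independently from a distribution $z_0$. Given states and actions, arms move independently. In each period $t=0,1,\dots$, exactly $\alpha N$ arms are pulled (given action 1). We assume $\alpha N$ is an integer.

Let $Z_t(s)$ be the number of arms in state $s$, and let $X_t(s,a)$ be the number of these given action $a$. Write $U_t=X_t(\cdot,1)$. A policy $\pi$ gives, for each $t$, a possibly randomized rule for choosing $U_t$ from $Z_t$. It may depend on $N$ and on all problem data, including $z_0$. For $\gamma\in(0,1)$, its value is
$$V_N(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,r\cdot X_t .$$
Its opt gap is $V_N^*-V_N(\pi)$, where $V_N^*=\sup_\pi V_N(\pi)$. For vectors, $|\cdot|$ is the $L^1$ norm and $|\cdot|_\infty$ is the maximum norm.

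## 4. Background: Preliminary Results and Notation

The tools in this section are standard.

**Linear programming relaxation.** For a distribution $z$ on $S$, let
$$\mathcal A(z)=\Big\{x\ge0:\ x(\cdot,0)+x(\cdot,1)=z,\ \sum_sx(s,1)=\alpha\Big\},$$
and write $xP=\sum_{s,a}x(s,a)P(s,a,\cdot)$. Let $V(z)$ be the maximum of $\sum_t\gamma^t r\cdot x_t$ over sequences with $x_0\in\mathcal A(z)$ and $x_{t+1}\in\mathcal A(x_tP)$. Then $V$ is concave and
$$V(z)=\max_{x\in\mathcal A(z)}Q(x),\qquad Q(x):=r\cdot x+\gamma V(xP).$$
The sequence $\mathbb E_\pi X_t/N$ is feasible for every $\pi$, so $V_N^*\le NV(z_0)$. Put $\Lambda=1/(1-\gamma)$. Truncating the relaxation to $H$ periods changes the objective of any feasible sequence by at most $\Lambda\gamma^H$.

The next lemma is a version of the fluid-balance rule.

**Lemma 1.** *For each $x\in\mathcal A(z)$ there is a map $z'\mapsto\mathrm{bal}_x(z')\in\mathcal A(z')$ such that $|\mathrm{bal}_x(z')-x|\le|z'-z|$ and $\mathrm{bal}_x(z')(\cdot,1)$ is 2-Lipschitz in $z'$. Moreover, $V$ is $\Lambda$-Lipschitz.*

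**Rounding and noise.** Order the states. For a vector $y\ge0$ with integer total and partial sums $Y_s$, and for $u\in[0,1)$, define
$$\mathrm{rd}_u(y)(s)=\lfloor Y_s+u\rfloor-\lfloor Y_{s-1}+u\rfloor .$$
This preserves the total and rounds each coordinate up or down. For uniform $u$, its mean is $y$. If $y'$ has the same total, then
$$\mathbb P\big(\mathrm{rd}_u(y)\ne\mathrm{rd}_u(y')\big)\le\sum_s|Y_s-Y'_s|\le \tfrac d2|y-y'|. \tag{1}$$
Finally, a sum of independent indicators has variance at most its mean. By Cauchy–Schwarz,
$$\mathbb E|Z_0-Nz_0|\le\sqrt{dN},\qquad \mathbb E\big[\,|Z_{t+1}-X_tP|\ \big|\ X_t\big]\le\sqrt{dN}. \tag{2}$$

## 5. Sensitivity and Clock Length

Let $\varphi_t(Z)$ be the mean vector of pulls that the period-$t$ rule prescribes at the count vector $Z$.

**Definition 1.** For $T\in\{0,1,\dots,\infty\}$ and $L\ge1$, the class $\Pi_N(T,L)$ consists of the policies that use the same rule in all periods $t\ge T$ and satisfy
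$$|\varphi_t(Z)-\varphi_t(Z')|\le L|Z-Z'|\quad\text{for all }t,Z,Z'.$$
For a given problem, write
$$G_N(T,L)=\inf_{\pi\in\Pi_N(T,L)}\big(V_N^*-V_N(\pi)\big).$$

A fixed priority order has $T=0$ and $L=1$. The first diffusion regularity condition of Zhang and Frazier (2022) says that $Z_t\mapsto X_t$ is $C_1$-Lipschitz. When $C_1$ is uniform in $t$, as it is for fluid-balance policies, the sensitivity is at most $C_1$.

We constrain only the mean of the rule, so our lower bounds cover randomized policies. Our upper bound uses a deterministic policy.

## 6. Balance-then-interpolate Policy

The policy tracks a plan while its clock runs. Afterwards it interpolates between re-solved actions on a grid with spacing of order $1/L$.

Given $L\ge2d$, set $m=\lfloor L/(2d)\rfloor$ and choose $H\ge1$ with $\gamma^H\le1/m$. For each distribution $y$ with $my$ integral, fix the first-period action $x^*(y)$ of an optimal solution to the $H$-period relaxation started at $y$. Define
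$$I(z)=\int_0^1x^*\big(\mathrm{rd}_u(mz)/m\big)\,du .$$
At most $d$ grid points contribute to this integral. They average to $z$, so $I(z)\in\mathcal A(z)$.

> **Algorithm 1.**
> 1. Solve the $(T+H)$-period relaxation from $z_0$, obtaining actions $x_t$ and state distributions $z_t$.
> 2. In period $t$, set $\xi_t=\mathrm{bal}_{x_t}(Z_t/N)$ if $t<T$, and $\xi_t=I(Z_t/N)$ otherwise.
> 3. Pull $U_t=\mathrm{rd}_0\big(N\xi_t(\cdot,1)\big)$.

**Theorem 1.** *For every problem, every $T$ and every $L\ge2d$, Algorithm 1 defines a policy $\pi\in\Pi_N(T,L)$ with*
$$V_N^*-V_N(\pi)\le NV(z_0)-V_N(\pi)\le\Lambda^2\Big(4\sqrt{dN}+8d+12d^2\,\frac{N\gamma^T}{L}\Big).$$

*Proof.* By (1), the pulled part of $I$ is $dm$-Lipschitz. Step 3 is feasible and moves the vector of pulls by at most $d$. Distinct count vectors are at distance at least 2. The sensitivity is therefore at most $\max(2,dm)+d\le L$.

Put $\hat z_t=Z_t/N$ and $\epsilon=2d/N+\sqrt{d/N}$. We have $|X_t/N-\xi_t|\le2d/N$, and $P$ does not increase $L^1$ distances. Lemma 1 and (2) give, by induction,
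$$\mathbb E|\hat z_t-z_t|\le(t+1)\epsilon\quad(t\le T),\qquad \mathbb E|X_t/N-x_t|\le(t+2)\epsilon\quad(t<T).$$
The reward per arm before period $T$ is thus at least $\sum_{t<T}\gamma^tr\cdot x_t-2\Lambda^2\epsilon$. This settles the case $T=\infty$.

Now let $T<\infty$. At grid points, $Q(x^*(y))\ge V(y)-2\Lambda/m$. The grid points used by $I(z)$ lie within $d/m$ of $z$. Concavity of $Q$ and Lemma 1 give $Q(I(z))\ge V(z)-2\Lambda d/m$. Hence, for $t\ge T$,
$$\mathbb E\big[r\cdot X_t/N+\gamma V(\hat z_{t+1})\,\big|\,Z_t\big]\ge Q(\xi_t)-\Lambda\epsilon\ge V(\hat z_t)-\Lambda(2d/m+\epsilon).$$
By telescoping, the reward per arm from period $T$ on is at least
$$\gamma^T\big[\mathbb EV(\hat z_T)-\Lambda^2(2d/m+\epsilon)\big]\ge\gamma^TV(z_T)-2\Lambda^2\epsilon-2\Lambda^2d\gamma^T/m,$$
where we used $(T+1)\gamma^T\le\Lambda$. The plan satisfies
$$\sum_{t<T}\gamma^tr\cdot x_t+\gamma^TV(z_T)\ge V(z_0)-2\Lambda\gamma^T/m .$$
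The total loss per arm is therefore at most $4\Lambda^2\epsilon+3\Lambda^2d\gamma^T/m$. The bound follows from $m\ge L/(4d)$. ∎

## 7. Lower Bounds

Throughout this section, $\alpha=1/2$ and $N$ is even. Let $p$ be the smallest integer with $p\ge15$ and $\gamma^p\le1/8$, and put $\beta=\gamma^p$.

### 7.1 Arms as registers

We first show that a restless bandit can represent a convex piecewise-linear dynamic program.

**Problem Definition.** Let $\ell_1,\dots,\ell_{p-1}$ be affine functions of $(v,v')\in\mathbb R^4\times\mathbb R^4$. For each one, suppose the absolute values of its coefficients, including the constant, sum to at most 8. Fix $v_0\in[-1,1]^4$. Call a sequence $v=(v_n)_{n\ge0}$ in $[-1,1]^4$ *admissible* if it starts at $v_0$. Set
$$\Phi=\sum_i(\ell_i)_+,\qquad J(v)=\sum_{n\ge0}\beta^n\Phi(v_n,v_{n+1}),\qquad J^*=\inf_{v\text{ admissible}}J(v).$$

In the associated bandit, time is divided into rounds of $p$ periods, with phases $0,\dots,p-1$. Each arm has a permanent type $j\in\{0,\dots,4\}$ and a bit $b\in\{-1,1\}$. Type 0 has probability $1/2$, and its bits always equal 1. Each other type $j$ has probability $1/8$, and its initial bit has mean $v_0(j)$. All arms start in phase 0. A round proceeds as follows.

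- In phase 0, an arm of type $j\ge1$ acquires a second bit $b'$. It equals $1$ if the arm is pulled and $-1$ otherwise.
- On entering phase $i\ge1$, an arm is *flagged* for that period with probability $\frac12+\frac1{128}\ell_i(8be_j,8b'e_j)$. Here $e_1,\dots,e_4$ are the unit vectors and $e_0=0$. The coefficient bound keeps this probability in $[0,1]$.
- A flagged arm left idle in phase $i$ earns $-\gamma^{p-i}$. All other rewards are zero.
- At the end of the round, $b'$ replaces $b$.

An arm's state records its phase, type, bits and flag, so there are at most $40p$ states. In phase 0, only the type and $b$ vary.

For $n\ge1$, let $v_n(j)$ be the average bit of the type-$j$ arms in period $np$, or 0 if there are none. Together with $v_0$, this defines a random admissible sequence $v$.

**Analysis.** The opt gap controls the suboptimality of this sequence.

**Lemma 2.** *There is a constant $C_0$, depending only on $\gamma$, such that every policy satisfies*
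$$V_N^*-V_N(\pi)\ge2^{-7}\beta N\,\mathbb E_\pi[J(v)-J^*]-C_0\sqrt N .$$

### 7.2 The near-return problem

**Problem Definition.** Write the four coordinates as $(g,h,\operatorname{Re}w,\operatorname{Im}w)$, with $w$ complex. Fix a complex number $\zeta$ with $|\zeta|\le1/2$. Define
$$D(g,g')=(1-g')_++2(g'-1+2g)_++2(g'-1-2g)_+,$$
$$\psi(e,M)=(e-M)_++(-e-M)_+,\qquad M^\pm=16(1-g'\pm2g),$$
$$\begin{aligned}W={}&\psi\big(\operatorname{Re}(w'-\zeta w),M^-\big)+\psi\big(\operatorname{Im}(w'-\zeta w),M^-\big)\\&+\psi\big(\operatorname{Re}w-h-1,M^+\big)+\psi\big(\operatorname{Im}w',M^+\big).\end{aligned}$$
The cost
$$\Phi=D(g,g')+D(h,h')+2^{-11}W$$
is a sum of 14 positive parts of affine functions, each obeying the coefficient bound. Set any remaining $\ell_i$ to zero and take $v_0=(g_0,h_0,0,0)$. We call the resulting bandit $\mathcal B(\zeta,g_0,h_0)$.

**Analysis.** Let $f(g)=1-2|g|$ be the tent map on $[-1,1]$. Put $\bar g_n=f^n(g_0)$ and $\bar h_n=f^n(h_0)$. The terms $D$ force the first two coordinates to follow these orbits.

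**Lemma 3.** *Given an admissible $v$, obtain $\bar v$ by replacing each $(g_n,h_n)$ with $(\bar g_n,\bar h_n)$ and keeping $w_n$. Let $\Delta_n=|g_n-\bar g_n|+|h_n-\bar h_n|$. Then*
$$J(v)-J(\bar v)\ge\tfrac14\sum_{n\ge0}\beta^n\Delta_{n+1}.$$

If $g'=f(g)$, then $M^\pm=32(|g|\pm g)$. The first argument of each $\psi$ has absolute value at most 3. Writing $\|w\|=|\operatorname{Re}w|+|\operatorname{Im}w|$, we obtain in this case
$$W=\begin{cases}\|w'-\zeta w\|,& g\ge1/16,\\[2pt] |\operatorname{Re}w-h-1|+|\operatorname{Im}w'|,& g\le-1/16.\end{cases} \tag{3}$$
When $g$ is negative, $w$ is compared with $h+1$ and may then be reset to a real number. While $g$ is positive, $w$ is to be multiplied by $\zeta$. A long positive stretch therefore makes the best reset value very sensitive to $h$.

**Lemma 4.** *For each $k\ge3$, the map $f$ has a $k$-periodic orbit $(g_j^\circ)$ with $g_j^\circ\le-1/16$ for $j\equiv0,1\pmod k$, and $g^\circ_j\ge1/16$ for all other $j$.*

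Fix such an orbit for each $k$. Suppose $\delta:=\operatorname{Re}\zeta^{k-2}$ is positive, and put
$$\sigma_j=2^{j-2k}\delta,\qquad h_j^\circ=\sigma_j-1\qquad(0\le j\le2k+2).$$
Since $\delta\le1/2$, the numbers $h^\circ_j$ also form an orbit segment of $f$.

**Definition 2.** The problem has a *$k$-conflict at round $n$* if $\delta>0$ and
$$|\bar g_{n+j}-g_j^\circ|+|\bar h_{n+j}-h_j^\circ|<\eta:=2^{-13}\beta^{2k+1}\delta\qquad(0\le j\le2k+2).$$

At a conflict, every near-optimal sequence visits two close points whose successors are far apart.

**Lemma 5.** *Suppose there is a $k$-conflict at round $n$. For an admissible $v$, put $\rho=2^{11}(J(v)-J^*)/(\beta^{n+2k+1}\delta)$. Then*
$$|v_{n+k+1}-v_{n+1}|_\infty\le(2+\rho)\delta,\qquad \operatorname{Re}w_{n+k+2}-\operatorname{Re}w_{n+2}\ge\tfrac12-\rho .$$

Lemma 5 holds on every sample path. It therefore also covers policies that distort the population in order to store information.

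**Proposition 1.** *Suppose there is a $k$-conflict at round $n$ with $\delta\le2^{-9}/L$, and let $N\ge2^{14}$. Suppose $\pi$ has the same mean rule $\varphi$ in periods $t_1=(n+1)p$ and $t_2=(n+k+1)p$, and that*
$$|\varphi(Z)-\varphi(Z')|\le L|Z-Z'|+2^{-10}N\quad\text{for all }Z,Z'. \tag{4}$$
*Then*
$$V_N^*-V_N(\pi)\ge2^{-20}\beta^{n+2k+2}\delta N-C_0\sqrt N .$$
*In particular, this bound applies to $G_N(T,L)$ whenever $n\ge\lfloor T/p\rfloor$.*

A separate elementary example accounts for the term $\sqrt N$.

**Proposition 2.** *For every sufficiently large $N$, there is a six-state problem with $G_N(\infty,10^{-5}\sqrt N)\ge\gamma\sqrt N/20$.*

### 7.3 Main results

We first match Theorem 1 in the worst case.

**Theorem 2.** *Let $d\ge40p$. There are constants $c,C>0$, depending only on $\gamma$ and $d$, such that for all $T$ and all $2d\le L\le c\sqrt N$,*
$$c\Big(\sqrt N+\frac{N\gamma^T}L\Big)\le\sup G_N(T,L)\le C\Big(\sqrt N+\frac{N\gamma^T}L\Big).$$
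*The supremum is over problems with at most $d$ states.*

*Proof.* The upper bound is Theorem 1. For small $c$, the range of $L$ forces $N$ to be large, and Proposition 2 gives $\sup G_N(T,L)\ge\gamma\sqrt N/20$.

For finite $T$, take $k=3$, $\zeta=\delta=2^{-9}/L$ and $n=\lfloor T/p\rfloor$. Since $f$ is onto, we can choose $g_0,h_0$ with $(\bar g_n,\bar h_n)=(g_0^\circ,h_0^\circ)$. This creates a conflict at round $n$. As $\beta^n\ge\gamma^T$, Proposition 1 gives
$$\sup G_N(T,L)\ge2^{-29}\beta^8N\gamma^T/L-C_0\sqrt N .$$
A suitable convex combination of the two lower bounds proves the claim. ∎

The problems used in Theorem 2 depend on $N$, $T$ and $L$. The next two theorems keep the problem fixed. Call a sequence of stationary policies *continuous* if its mean rules satisfy $\sup_Z|\varphi^N(Z)/N-\varphi(Z/N)|\to0$ for some continuous map $\varphi$ on the simplex.

**Theorem 3.** *For Lebesgue-almost every $(g_0,h_0)\in[-1,1]^2$, the problem $\mathcal B(\frac12,g_0,h_0)$ has both of the following properties.*

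*(a) Every continuous sequence of stationary policies has opt gap $\Omega(N)$.*

*(b) For each $L$ there are $c,K>0$ such that, for all finite $T$ and all $N\ge2^{14}$,*
$$G_N(T,L)\ge c\,N\gamma^T(T+2)^{-K}-C_0\sqrt N .$$

*Proof.* Here $\delta=2^{2-k}$. Fix $k$. The starting points that give a $k$-conflict at round 0 form a nonempty relatively open set. For some $q$, this set contains a product $O$ of two cells of the partition of $[-1,1]$ into $2^q$ equal intervals.

The map $f^q$ sends each cell affinely onto $[-1,1]$. For uniform $(g_0,h_0)$, the events $\{(\bar g_{iq},\bar h_{iq})\in O\}$, $i\ge0$, are therefore independent, each with probability $4^{-q}$. Each of them implies a conflict at round $iq$.

For a large enough $K'$ and all large $n'$, the probability of no conflict in $[n',n'+K'\log n']$ is thus at most $(n')^{-2}$. By Borel–Cantelli, almost every starting point has the following property. For each $k$ there is a $K_k$ such that every interval $[n',n'+K_k\log(n'+2)]$, $n'=0,1,\dots$, contains a round with a $k$-conflict.

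For (b), choose $k$ with $2^{2-k}\le2^{-9}/L$, take $n'=\lfloor T/p\rfloor$, and apply Proposition 1. For (a), uniform continuity provides an $L$ for which (4) holds for all large $N$. Choose $k$ in the same way and apply Proposition 1 to any one $k$-conflict. ∎

**Theorem 4.** *Let $T_N<\infty$, $L_N\ge1$ and $\epsilon_N>0$ be given for $N$ in an infinite set of even integers. Put $B_N=N\gamma^{T_N}/L_N$, and suppose that $B_N/\sqrt N\to\infty$ and $\epsilon_N\to0$ along this set. Then, for a residual set of parameters $(\zeta,g_0,h_0)$, the problem $\mathcal B(\zeta,g_0,h_0)$ satisfies*
$$G_N(T_N,L_N)\ge\epsilon_NB_N\quad\text{for infinitely many }N.$$

*Proof.* The parameter space is compact. By Baire's theorem, it suffices to fix $N_0$ and show that the parameters satisfying the inequality for some $N\ge N_0$ have dense interior.

Consider an open set $O\times O_1\times O_2$ of parameters, where $O$ is a disc and $O_1,O_2$ are intervals. Both intervals contain dyadic cells. So there is an $n_0$ such that $f^n(O_1)=f^n(O_2)=[-1,1]$ for all $n\ge n_0$.

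The disc $O$ contains an arc of a circle centered at 0. We can therefore fix $k$ so large that $\operatorname{Re}\zeta^{k-2}$ takes both signs on $O$. It then takes every value in some interval $(0,\delta_0]$ with $\delta_0\le2^{-10}$.

Given $N$, put $n=n_0+\lfloor T_N/p\rfloor$. Choose $\zeta\in O$ with $\delta=\delta_0/L_N$. Then choose $g_0\in O_1$ and $h_0\in O_2$ with $(\bar g_n,\bar h_n)=(g^\circ_0,h^\circ_0)$.

The inequalities in Definition 2 are strict and continuous in the parameters. On a neighborhood of this point, the conflict therefore persists and $\delta_0/(2L_N)<\delta<2^{-9}/L_N$. On that neighborhood, Proposition 1 gives
$$G_N(T_N,L_N)\ge2^{-21}\beta^{n_0+2k+2}\delta_0\,B_N-C_0\sqrt N .$$
The coefficient of $B_N$ does not depend on $N$. The right side thus exceeds $\epsilon_NB_N$ once $N\ge N_0$ is large enough. ∎

**Corollary 1.** *Let $d\ge40p$, and let $T_N$ and $L_N\ge2d$ be any sequences. Then $G_N(T_N,L_N)=O(\sqrt N)$ holds for every problem with at most $d$ states if and only if*
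$$T_N+\log_{1/\gamma}L_N\ \ge\ \tfrac12\log_{1/\gamma}N-O(1).$$

*Proof.* The condition says that $B_N=O(\sqrt N)$, so it is sufficient by Theorem 1. If it fails, then $B_N/\sqrt N\to\infty$ along a subsequence. Apply Theorem 4 to that subsequence with $\epsilon_N=(\sqrt N/B_N)^{1/2}$. ∎

**Remark.** In Theorems 3 and 4, $k$ can be any sufficiently large integer. Both theorems therefore remain true if the rules after period $T$ may cycle with a fixed period: take $k$ to be a multiple of that period.

## 8. Conclusion and Future Work

In the worst case, a clock and a large Lipschitz constant are exact substitutes. Each additional period of time dependence is worth a factor $1/\gamma$ in sensitivity. Fluid-balance policies lie at one end of the resulting frontier, and stationary policies of sensitivity $\Theta(\sqrt N)$ lie at the other.

Our hard problems are specially constructed. Their arms are periodic and multichain, and their number of states grows like $1/(1-\gamma)$. We do not know whether a clock is needed for a set of kernels of positive measure. We also do not know whether a single problem can force the rate in Theorem 4 for all large $N$, rather than for infinitely many. The dependence of our constants on $d$ and $\gamma$ has not been optimized.

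## 9. Appendix

### 9.1 Proof of Lemma 1

Write $z'=\mu+e$, where $\mu=\min(z,z')$ and $e=(z'-z)_+$. Put $y(s,a)=x(s,a)\mu(s)/z(s)$, with $0/0=0$. Then $y\le x$ and $|x-y|=|e|$. The unused budget $\alpha'=\alpha-\sum_sy(s,1)$ therefore lies in $[0,|e|]$.

Pull mass $\alpha'$ from $e$ in a fixed priority order, idle the rest of $e$, and add $y$. This defines $\mathrm{bal}_x(z')\in\mathcal A(z')$. Its distance from $x$ is at most $2|e|=|z'-z|$.

For two inputs, the changes in $\mu$ and $e$ have norms summing to the norm of the change in $z'$. Both $y(\cdot,1)$ and $\alpha'$ are 1-Lipschitz in $\mu$. The priority allocation is 1-Lipschitz in $\alpha'$. It is 2-Lipschitz in $e$, because added mass displaces at most an equal mass of lower priority. The pulled part is thus 2-Lipschitz in $z'$.

Finally, let $(x_t)$ be optimal from $z$. Starting from $z'$, apply $\mathrm{bal}_{x_t}$ in period $t$. The distance between the two state distributions never increases, so the rewards differ by at most $|z-z'|$ per period. Hence $V(z')\ge V(z)-\Lambda|z-z'|$. Exchanging $z$ and $z'$ completes the proof. ∎

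### 9.2 Proof of Lemma 2

*The optimal value.* Any admissible sequence can be realized in the relaxation. In phase 0 of round $n$, pull mass $(1+v_{n+1}(j))/16$ of each type $j\ge1$, and complete the budget with type 0. Since $\ell_i$ is affine, the flagged mass in phase $i$ is $\frac12+\frac1{128}\ell_i(v_n,v_{n+1})$.

Pulling flagged arms first leaves a flagged mass $\frac1{128}(\ell_i)_+$ idle. Its discounted cost is $\gamma^{np+i}\gamma^{p-i}=\beta^{n+1}$ per unit. Thus $V(z_0)\ge-2^{-7}\beta J^*$. Theorem 1 with $T=\infty$ gives
$$V_N^*\ge-2^{-7}\beta NJ^*-O(\sqrt N).$$

*An arbitrary policy.* Let $N_j$ be the number of type-$j$ arms. Let $\tilde v_n(j)$ be $8/N$ times the sum of their bits in period $np$. For $n\ge1$, we have $|\tilde v_n(j)-v_n(j)|\le|8N_j/N-1|$. Also, $\tilde v_0(j)$ is an average of $N$ independent variables with mean $v_0(j)$ and second moment 8. Hence $\mathbb E|\tilde v_n(j)-v_n(j)|\le\sqrt{8/N}$ for all $n$.

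Condition on the history through the pulls in period $np$. The expected number of flags in phase $i$ of that round is $\frac N2+\frac N{128}\ell_i(\tilde v_n,\tilde v_{n+1})$. Only $N/2$ arms are pulled, so Jensen's inequality gives
$$V_N(\pi)\le-2^{-7}\beta N\,\mathbb EJ(\tilde v)\le-2^{-7}\beta N\,\mathbb EJ(v)+O(\sqrt N).$$
By the coefficient bound and $d\le40p$, both implied constants depend only on $\gamma$. Subtracting proves the lemma. ∎

### 9.3 Proof of Lemma 3

Put $e=g'-f(g)$. The first term of $D(g,g')$ equals $2|g|-e$. The larger of the arguments of the other two positive parts is $e$. Hence $D(g,g')\ge2|g|+|e|$, with equality when $e=0$. Since $f$ is 2-Lipschitz,
$$D(g_n,g_{n+1})-D(\bar g_n,\bar g_{n+1})\ge|g_{n+1}-\bar g_{n+1}|-4|g_n-\bar g_n|,$$
and the same holds for $h$.

Let $\Sigma=\sum_n\beta^n\Delta_{n+1}$. Since $\Delta_0=0$, we have $\sum_n\beta^n\Delta_n=\beta\Sigma$. The terms $D$ therefore contribute at least $(1-4\beta)\Sigma\ge\Sigma/2$ to $J(v)-J(\bar v)$.

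The function $\psi$ is 1-Lipschitz in its first argument and 2-Lipschitz in its second. Suppose $(g,h)$ moves by $\Delta$ and $(g',h')$ moves by $\Delta'$ in $L^1$, with $w,w'$ fixed. Then
$$W\text{ changes by at most }256(\Delta+\Delta'). \tag{5}$$
The terms $2^{-11}W$ thus contribute at least $-(1+\beta)\Sigma/8\ge-\Sigma/4$. ∎

### 9.4 Proof of Lemma 4

Let $s_j=-1$ for $j\equiv0,1\pmod k$, and $s_j=1$ otherwise. The maps $u\mapsto s_j(1-u)/2$ are contractions of $[-1,1]$ and right inverses of $f$. A fixed point of their composition over one period gives a $k$-periodic orbit with
$$s_jg_j^\circ=|g_j^\circ|=(1-g^\circ_{j+1})/2 .$$
One of any three consecutive terms is nonnegative. Applying the identity at most twice gives $g_j^\circ\ge-3/4$ for all $j$. A further application gives $|g^\circ_j|\le7/8$ for all $j$, and one more gives $|g_j^\circ|\ge1/16$. ∎

### 9.5 Proof of Lemma 5

Put $R=J(v)-J^*$ and $\omega=\beta^{n+2k+1}$, so that $\rho\delta=2^{11}R/\omega$. In this proof only, write $w_j$ for $w_{n+j}$. Lemma 3 and $J(\bar v)\ge J^*$ give
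$$J(\bar v)-J^*\le R,\qquad \Delta_{n+1}+\Delta_{n+k+1}\le4R/\omega\le\rho\delta. \tag{6}$$

For $i\in\{0,k\}$, define
$$F_i=|\operatorname{Im}w_{i+2}|+\sum_{j=i+2}^{i+k-1}\|w_{j+1}-\zeta w_j\|+|\operatorname{Re}w_{i+k}-\sigma_{i+k}|,$$
and let
$$F=F_0+F_k+\sum_{j\in\{1,\,k+1,\,2k+1\}}\|w_j-\sigma_j\| .$$
Evaluate $W$ on the transitions $j=0,\dots,2k+1$, with the first two coordinates set to $(g_j^\circ,h_j^\circ)$. By (3) and Lemma 4, the undiscounted total is
$$|\operatorname{Re}w_0-\sigma_0|+F+|\operatorname{Im}w_{2k+2}|.$$

Now replace $w_1,\dots,w_{2k+1}$ by
$$w_j^\circ=\sigma_j\quad(j=1,\,k+1,\,2k+1),\qquad w^\circ_{2+j}=2^{-k}\zeta^j,\quad w^\circ_{k+2+j}=\zeta^j\quad(0\le j\le k-2).$$
These values have modulus at most 1. They make every term of $F$ vanish, because $\sigma_k=2^{-k}\delta$ and $\sigma_{2k}=\delta$. The two boundary terms and all other transitions are unchanged. Each affected transition has discount weight at least $\omega$, so the discounted sum of $W$ falls by at least $\omega F$.

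Next use the true orbits $(\bar g,\bar h)$ in place of $(g^\circ,h^\circ)$. By (5), this alters the saving by at most
$$2\cdot512\,\eta\,\beta^n/(1-\beta)\le\omega\delta/4 .$$
The modified version of $\bar v$ is admissible and so costs at least $J^*$. By (6), $R\ge2^{-11}\omega(F-\delta/4)$. That is,
$$F\le(\tfrac14+\rho)\delta. \tag{7}$$

We now compare $v_{n+1}$ with $v_{n+k+1}$. We have $g^\circ_1=g^\circ_{k+1}$ and $|\sigma_1-\sigma_{k+1}|\le\delta$. By (6) and Definition 2, each of the first two coordinates differs by at most $\rho\delta+2\eta+\delta$. Each of the last two differs by at most $F+\delta$. Both bounds are at most $(2+\rho)\delta$, which proves the first claim.

For the second claim, $|\zeta|\le1$ and the triangle inequality give
$$|w_{i+k}-\zeta^{k-2}\operatorname{Re}w_{i+2}|\le|\operatorname{Im}w_{i+2}|+\sum_{j=i+2}^{i+k-1}\|w_{j+1}-\zeta w_j\| .$$
Taking real parts yields $|\delta\operatorname{Re}w_{i+2}-\sigma_{i+k}|\le F_i$ for $i\in\{0,k\}$. By (7) and $k\ge3$,
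$$\operatorname{Re}w_{k+2}-\operatorname{Re}w_2\ge1-2^{-k}-F/\delta\ge\tfrac12-\rho .\qquad∎$$

### 9.6 Proof of Proposition 1

Suppose the bound fails. Then Lemma 2 gives $\mathbb E\rho\le1/4$, with $\rho$ as in Lemma 5.

Periods $t_1$ and $t_2$ are both in phase 0, and the type counts $N_j$ never change. Hence
$$|Z_{t_2}-Z_{t_1}|=\sum_{j=1}^4N_j\,|v_{n+k+1}(j)-v_{n+1}(j)| .$$
By Lemma 5, this has expectation at most $3\delta N$. By (4),
$$|\mathbb EU_{t_2}-\mathbb EU_{t_1}|\le\mathbb E|\varphi(Z_{t_2})-\varphi(Z_{t_1})|\le3L\delta N+2^{-10}N<N/128 .$$

On the other hand, the numbers of type-3 arms pulled in the two periods differ by
$$\tfrac12N_3\big(\operatorname{Re}w_{n+k+2}-\operatorname{Re}w_{n+2}\big).$$
The bracket has absolute value at most 2. By Lemma 5, its expectation is at least $1/4$. The expected difference is therefore at least
$$N/64-\mathbb E|N_3-N/8|\ge N/64-\sqrt N\ge N/128 .$$
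This is a contradiction. The final assertion holds because $n\ge\lfloor T/p\rfloor$ implies $t_1\ge T$. ∎

### 9.7 Proof of Proposition 2

Let $\lambda=1000/\sqrt N$. An arm starts *hot*, *tunable* or *cold* with probabilities $\frac12-\frac\lambda8$, $\frac14$ and $\frac14+\frac\lambda8$. In period 1, every hot arm is flagged, and each tunable arm pulled in period 0 is flagged with probability $\lambda$. All other arms are unflagged. Idling a flagged arm or pulling an unflagged arm earns $-1$. All arms then enter an absorbing state, and all other rewards are zero.

With $A$ flagged arms, the least possible discounted cost is $\gamma|A-N/2|$. Let $Y$ be the number of hot arms minus its mean, and let $B$ be the number of tunable arms pulled. Given period 0, the variable $A-N/2$ has mean $Y+\lambda(B-N/8)$ and variance at most $\lambda N=O(\sqrt N)$. Also $\mathbb EY^2\le N/4$, and the central limit theorem gives $\mathbb E|Y|\ge\sqrt N/3$ for large $N$.

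*An unrestricted policy.* Except with exponentially small probability, the number of tunable arms lies in $[N/5,N/2]$. If in addition $|Y|\le\lambda N/16$, then $B=\lfloor N/8-Y/\lambda\rfloor$ is feasible. It makes the conditional mean at most $\lambda$ in absolute value. In all cases, that absolute value is at most $|Y|+\lambda N$, and
$$\mathbb E\big[(|Y|+\lambda N)\mathbf 1\{|Y|>\lambda N/16\}\big]\le\frac{17\cdot16\,\mathbb EY^2}{\lambda N}\le0.068\sqrt N .$$
Thus $V_N^*\ge-\gamma(0.068+o(1))\sqrt N$.

*A policy of sensitivity $L\le10^{-5}\sqrt N$.* Let $\bar B=\mathbb E[B\mid Z_0]$. Comparing $Z_0$ with an independent copy, and using (2) for its three states, gives $\mathbb E|\bar B-\mathbb E\bar B|\le4L\sqrt N$. For any constant $\mu$,
$$\mathbb E|Y+\mu|\ge\max(|\mu|,\ \mathbb E|Y|-|\mu|)\ge\tfrac12\mathbb E|Y|.$$
By Jensen's inequality,
$$\mathbb E|A-N/2|\ge\mathbb E|Y+\lambda(\bar B-N/8)|\ge\tfrac12\mathbb E|Y|-4\lambda L\sqrt N\ge(\tfrac16-0.04)\sqrt N .$$
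The opt gap is at least $\gamma(\frac16-0.108-o(1))\sqrt N$, which exceeds $\gamma\sqrt N/20$ for large $N$. ∎
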